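\documentclass[preprint,3p,11pt,authoryear]{elsarticle}

\usepackage{amssymb,amsthm,mathtools,dsfont}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\VV}{\mathbb{V}\mathrm{ar}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\leqdef}{\vcentcolon=}
\newcommand{\rd}{{\rm d}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\sech}{sech}

\begin{document}

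\begin{frontmatter}

\title{Continuity corrections of every order for lattice random vectors\\in high dimensions and some applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\cite{Ouimet} asks for a multinomial analogue of the finely tuned continuity correction of \cite{Cressie}. We study this question for sums of independent bounded random vectors in $\Z^d$, where $d$ may be far larger than the number of summands and the covariance matrix may be singular. Under conditions on marginals of bounded dimension only, we prove that the continuity-corrected Edgeworth expansion with $s$ terms approximates all rectangle probabilities with an error of order $(\log^3 d/\sigma^2)^{s/2}$, where $\sigma^2$ is the smallest variance of a coordinate. The rate is optimal for every $s$, in both $\sigma$ and $d$. A small probability $\e$ of leaving the rectangle is approximated with relative error $(\log^3(d/\e)/\sigma^2)^{s/2}$. We deduce an explicit finely tuned correction for the multinomial distribution, valid for a growing number of cells, and we give applications to counts of overlapping events and to zero-one solutions of linear inequalities.
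\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $Y_1,\dots,Y_N$ be independent random vectors in $\Z^d$, and let $X \leqdef Y_1+\dots+Y_N$. The multinomial distribution is the case where $X$ counts the occurrences of $d$ disjoint events in $N$ identical trials. Denote by $\mu$, $\Sigma$ and $R$ the mean, the covariance matrix and the correlation matrix of $X$, and by $\kappa_n$ its tensor of cumulants of order $n$. We write $\sigma_j^2 \leqdef \Sigma_{jj}$ and assume that $\sigma \leqdef \min_j \sigma_j>0$.

A \emph{lattice rectangle} is a nonempty set $A=\prod_{j=1}^d[a_j,b_j]$ whose endpoints are integers or infinite. With $Z\sim \mathrm{Normal}_d(\mu,\Sigma)$, put
\begin{equation}
A^+ \leqdef \prod_{j=1}^d\big[a_j-\tfrac12,\,b_j+\tfrac12\big], \qquad G(x) \leqdef \PP(Z+x\in A^+), \quad x\in\R^d.
\end{equation}
Thus $G(0)$ is the normal approximation of $\PP(X\in A)$ with the usual continuity correction. Higher corrections are given by the differential operators $\cD_r$ in the formal identity
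\begin{equation}\label{eq:D}
\sum_{r\geq0} z^r\cD_r \leqdef \exp\bigg(\sum_{n\geq3}\frac{z^{n-2}}{n!}\langle\kappa_n,\nabla^n\rangle\bigg)\prod_{j=1}^d\frac{z\partial_j/2}{\sinh(z\partial_j/2)}.
\end{equation}
The first three are
\[
\cD_0=1,\qquad \cD_1=\tfrac16\langle\kappa_3,\nabla^3\rangle,\qquad \cD_2=\tfrac1{24}\langle\kappa_4,\nabla^4\rangle+\tfrac1{72}\langle\kappa_3,\nabla^3\rangle^2-\tfrac1{24}\textstyle\sum_j\partial_j^2.
\]
Our goal is to determine how well $\sum_{r<s}\cD_rG(0)$ approximates $\PP(X\in A)$ when $d$ is large.

\begin{remark}
We write $[d]\leqdef\{1,\dots,d\}$, $\partial_J\leqdef\partial_{j_1}\cdots\partial_{j_n}$ for $J\in[d]^n$, and $\langle T,\nabla^n\rangle\leqdef\sum_JT_J\partial_J$. The restriction of a vector $x$ to a set $S$ of coordinates is $x_S$. The positive constants $c,C$, and those implied by $\OO(\cdot)$, may change from line to line and depend only on the parameters $s,\alpha,B$ introduced below. A constant $C_n$ may also depend on $n$.
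\end{remark}

\section{Main result}\label{sec:main}

In fixed dimension, expansions for lattice sums go back to \cite{Esseen}; see \cite[Chapter 5]{BR} for random vectors. The form \eqref{eq:D}, in which the cumulants receive Sheppard's corrections, is that of \cite{KM}. For the multinomial distribution, the terms up to order $N^{-1}$ appear in Corollary 2.2 of \cite{Ouimet}. The remainders in these multivariate results depend on $d$ in an unspecified way.

In high dimensions, \cite{CCK13,CCK17} showed that normal approximation on rectangles costs only a power of $\log d$. After improvements by \cite{FK} and \cite{CCK23}, among others, the optimal first-order rate for bounded summands was recently found; see \cite{AL} and \cite{HC}. The latter paper covers every correlation matrix and also gives a relative bound for rare exits from rectangles. \cite{Koike} proved an Edgeworth expansion beyond the first order for summands that have a Stein kernel. This assumption excludes lattice distributions.

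Fix an integer $s\geq1$ and constants $\alpha\in(0,1]$ and $B\geq1$. Let $Y_i'$ be an independent copy of $Y_i$. Our hypotheses are the following.
\begin{itemize}
\item[(H1)] $|Y_{ij}|\leq B$ and $\VV(Y_{ij})\leq B\sigma_j^2/N$ for all $i$ and $j$.
\item[(H2)] The eigenvalues of every principal submatrix of $R$ of size at most $14s$ are at least $\alpha$.
\item[(H3)] For every $T\subseteq[d]$ with $1\leq|T|<s$, the group $\Z^T$ is generated by the vectors $v$ for which $\sum_{i}\PP\big((Y_i-Y_i')_T=v\big)\geq\alpha\sigma^2$.
\end{itemize}
The variance condition in (H1) is automatic for identically distributed summands. Condition (H2) allows $\Sigma$ to be singular, and (H3) says that no marginal of dimension less than $s$ is nearly confined to a coset of a proper sublattice.

\begin{theorem}[Continuity corrections of every order]\label{thm:main}
Assume {\rm(H1)--(H3)}. Let $A$ be a lattice rectangle, let $\e\in(0,1]$ satisfy $\e\geq\PP(Z\notin A^+)$, and put
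\begin{equation}
L\leqdef\log(3d/\e),\qquad \delta\leqdef L^{3/2}/\sigma.
\end{equation}
Then $G$ is of class $C^{7s-1}$ and, if $\delta\leq c$,
\begin{equation}\label{eq:main}
\Big|\PP(X\in A)-\sum_{r=0}^{s-1}\cD_rG(0)\Big|\leq C\,\e\,\delta^s.
\end{equation}
Moreover, with no restriction on $d$ or $\sigma$,
\begin{equation}\label{eq:uniform}
\sup_A\Big|\PP(X\in A)-\sum_{r=0}^{s-1}\cD_rG(0)\Big|\leq C\bigg(\frac{\log^3(3d)}{\sigma^2}\bigg)^{s/2}.
\end{equation}
\end{theorem}

With $\e=\PP(Z\notin A^+)$, \eqref{eq:main} bounds the relative error for $\PP(X\notin A)$, which is the $p$-value of a maximum statistic. When $\sigma^2\asymp N$, both $d$ and $1/\e$ can be as large as $\exp(cN^{1/3})$. For $s=1$, the bound \eqref{eq:uniform} is known, even without (H2), from \cite{HC}. The new content is the case $s\geq2$.

We have not tried to optimize the number $14s$. The other features of the theorem are needed.

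\begin{proposition}[Optimality]\label{prop:sharp}
\begin{enumerate}
\item[(a)] For every $s$, there are examples satisfying {\rm(H1)--(H3)} in which the two sides of \eqref{eq:uniform} have the same order whenever $d\to\infty$ and $\log^3d=\mathrm{o}(\sigma^2)$.
\item[(b)] For every $s\geq2$, \eqref{eq:uniform} is false if {\rm(H3)} is assumed only for $|T|<s-1$.
\item[(c)] For $s=2$, \eqref{eq:uniform} is false if {\rm(H2)} is dropped.
\end{enumerate}
\end{proposition}

The idea of the proof is to set aside a small fraction of the summands. Given the other summands, only boundedly many faces of the rectangle are within reach, except on an event of negligible probability. Fourier analysis is therefore needed only in bounded dimension. It allows us to replace the indicator of $A$ by a signed combination of very smooth functions, whose expectations can be expanded by exchanging the summands one at a time.

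\section{Applications}\label{sec:applications}

We give three consequences of Theorem~\ref{thm:main}. The first answers the question in Section 3.3 of \cite{Ouimet}.

\subsection{A finely tuned continuity correction for the multinomial distribution}

Let $K\sim\mathrm{Multinomial}(N,p)$, where $p\in(0,1)^d$ and $q\leqdef1-\|p\|_1>0$. Put $p_*\leqdef\min_jp_j$ and $p^*\leqdef\max_jp_j$. Suppose that
\begin{equation}\label{eq:cells}
\textstyle\sum_{j\in S}p_j\leq1-\alpha\quad\text{for all }S\subseteq[d]\text{ with }|S|\leq14s.
\end{equation}
This holds, with $\alpha$ independent of $d$, whenever the ratios of $p_1,\dots,p_d,q$ are bounded. By Cauchy--Schwarz, the covariance matrix of $K_S$ dominates $\alpha N\,\mathrm{diag}(p_S)$, which gives (H2) and $\sigma^2\geq\alpha Np_*$. The $j$-th unit vector has probability at least $\alpha p_j$ under the law of $(Y_1-Y_1')_T$, which gives (H3). Hence the expansion with $s$ terms has error $\OO\big((\log^3(3d)/(Np_*))^{s/2}\big)$ on all rectangles. (A different approach to these probabilities, by conditioning Poisson variables, is due to \cite{Levin}.)

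Following \cite{Cressie}, we now absorb the term $\cD_1G(0)$ into the thresholds. Each cell receives the correction appropriate to a Poisson variable, and a single scalar $\theta$ accounts for the dependence. Inequalities between vectors are coordinatewise.

\begin{theorem}[Finely tuned correction]\label{thm:tuned}
Assume \eqref{eq:cells} with $s=2$. Let $a\in\Z^d$, $y_j\leqdef a_j-\frac12-Np_j$ and $F(x)\leqdef\PP(Z-Np\geq x)$. Define
\begin{equation}\label{eq:tuned}
c_j^\star\leqdef\frac12+\frac16\bigg(\frac{y_j^2}{Np_j}-1-\theta p_j\bigg),\qquad \theta\leqdef-2-\frac{p^\top\nabla^2F(y)\,y}{p^\top\nabla F(y)}.
\end{equation}
Put $\e\leqdef1-F(y)$, $L\leqdef\log(3d/\e)$ and $\eta\leqdef L(L^2+\|c^\star\|_\infty^2)/(Np_*)$. If $\eta\leq c$, then
\begin{equation}\label{eq:tuned.error}
\big|\PP(K\geq a)-\PP(Z\geq a-c^\star)\big|\leq C\e\eta.
\end{equation}
Moreover, $|\theta|\leq C L^{3/2}\sqrt{p^*/p_*}\,/F(y)$. The same holds when $\geq$ is replaced by $<$ in the definition of $F$ and in both events of \eqref{eq:tuned.error}.
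\end{theorem}

For $d=1$, \eqref{eq:tuned} reduces to Cressie's formula $c^\star=\frac12+\frac{q-p}{6}\big(\frac{y^2}{Npq}-1\big)$. If the $d+1$ cell probabilities are comparable, $F(y)$ is bounded away from $0$ and $1$, and $y_j^2/(Np_j)=\OO(\log(3d))$ for all $j$, then the error is $\OO(d\log^3(3d)/N)$.

\begin{proof}
Let $\phi$ be the density of $Z-Np$, and set $p_{d+1}\leqdef q$, $x_{d+1}\leqdef-\sum_{j\leq d}x_j$ and $\chi^2\leqdef\sum_{l\leq d+1}x_l^2/(Np_l)$. The vector $h\leqdef\Sigma^{-1}x$, extended by $h_{d+1}\leqdef0$, satisfies $h_l-\sum_mp_mh_m=x_l/(Np_l)$. Therefore
\[
\sum_{l,m\leq d}(\kappa_3)_{jlm}h_lh_m=N\sum_{l\leq d+1}p_l(\ind_{\{l=j\}}-p_j)\frac{x_l^2}{(Np_l)^2}=\frac{x_j^2}{Np_j}-p_j\chi^2.
\]
The mean of this expression under $\phi$ is $1-(d+1)p_j$. With $\mathcal{L}\leqdef\langle\Sigma,\nabla^2\rangle$, we have $\mathcal{L}\phi=(\chi^2-d)\phi$, so that
\[
\sum_{l,m}(\kappa_3)_{jlm}\partial_l\partial_m\phi=\Big(\frac{x_j^2}{Np_j}-1\Big)\phi-p_j(\mathcal{L}\phi-\phi).
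\]
Integrate over the orthant with corner $y$, differentiate in $y_j$, and sum over $j$. At the point $y$, this gives
\[
\langle\kappa_3,\nabla^3\rangle F=\sum_j\Big(\frac{y_j^2}{Np_j}-1\Big)\partial_jF-p^\top\nabla(\mathcal{L}F-F).
\]
The heat equation for $F(x/\sqrt t)$ yields $\mathcal{L}F(x)=-x^\top\nabla F(x)$, whence $\theta+1=p^\top\nabla\mathcal{L}F(y)/p^\top\nabla F(y)$. Since $G(x)=F(y-x)$, the vector $u\leqdef(c_j^\star-\frac12)_j$ satisfies $u^\top\nabla G(0)=\cD_1G(0)$. By Taylor's formula and Lemma~\ref{lem:derivatives},
\[
\PP(Z\geq a-c^\star)=G(u)=G(0)+\cD_1G(0)+\OO(\e L\|u\|_\infty^2/\sigma^2).
\]
Theorem~\ref{thm:main} with $s=2$ now gives \eqref{eq:tuned.error}.

Finally, $\sum_j\sigma_j|\partial_jF(y)|$ is the density at $0$ of $\max_j(y_j-Z_j+Np_j)/\sigma_j$, which is a $1$-Lipschitz function of a standard normal vector. By the Gaussian isoperimetric inequality \citep{Ledoux}, this density is at least $cF(y)(1-F(y))$. Hence $|p^\top\nabla F(y)|\geq c\e F(y)\sqrt{p_*/N}$, while Lemma~\ref{lem:derivatives} gives $|p^\top\nabla\mathcal{L}F(y)|\leq C\e L^{3/2}\sqrt{p^*/N}$. This bounds $\theta$. The opposite orthant is treated in the same way.
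\end{proof}

\subsection{Counts of overlapping events}

Let $X$ count the occurrences of $d$ arbitrary events in $N$ independent identical trials. Examples are the margins of a large contingency table and the window counts of a scan statistic. Here the first three terms require no arithmetic hypothesis.

\begin{corollary}\label{cor:binary}
If the $Y_i$ are identically distributed in $\{0,1\}^d$ and $s\leq3$, then the conclusions of Theorem~\ref{thm:main} hold under {\rm(H2)} alone. This is false for $s=4$.
\end{corollary}

\begin{proof}
Let $|T|\leq2$, and call $v$ heavy if $N\PP((Y_1-Y_1')_T=v)\geq\alpha\sigma^2/9$. By (H2), the heavy vectors span $\R^T$. Their entries are in $\{-1,0,1\}$, so they generate $\Z^T$ unless the nonzero ones are exactly $\pm(1,1)$ and $\pm(1,-1)$. In that case, the probabilities $\pi_{ab}$ of $(Y_1)_T$ satisfy
\[
\pi_{11}\pi_{01}+\pi_{10}\pi_{00}\geq2\sqrt{\pi_{11}\pi_{00}\cdot\pi_{10}\pi_{01}},
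\]
so $(1,0)$ is also heavy, a contradiction. Thus (H3) holds with $\alpha/9$. For $s=4$, see the proof of Proposition~\ref{prop:sharp}(b).
\end{proof}

\subsection{Zero-one solutions of linear inequalities}

Normal approximation is a standard way to estimate the fraction of the discrete cube that lies in a polytope; see \cite{HKM}. Without a correction, the error can be of order $N^{-1/2}$ even for one inequality. Moving each face by $\frac12$ gains a full order.

\begin{corollary}
Let $H\in\{-1,0,1\}^{d\times N}$, and suppose that the Gram matrix of any set of at most $28$ rows of $H$ has all its eigenvalues at least $\alpha N$. Let $U$ have $N$ independent $\mathrm{Normal}(\frac12,\frac14)$ coordinates. Then, for every lattice rectangle $A$,
\[
\Big|2^{-N}\#\big\{x\in\{0,1\}^N:Hx\in A\big\}-\PP(HU\in A^+)\Big|\leq C\,\frac{\log^3(3d)}{N},
\]
where $C$ depends only on $\alpha$.
\end{corollary}

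\begin{proof}
Let $Y_i$ be the $i$-th column of $H$ times a fair Bernoulli variable. Then $\alpha N/4\leq\sigma_j^2\leq N/4$, which gives (H1) with $B=1/\alpha$ and (H2) with $s=2$. Also $\sum_i\PP(Y_{ij}-Y_{ij}'=1)=\sigma_j^2$, which gives (H3). Since $\kappa_3=0$, the claim is \eqref{eq:uniform}.
\end{proof}

\section{Proofs}\label{sec:proofs}

We may assume that $A$ is bounded. Indeed, any lattice rectangle is an increasing limit of bounded ones, to which we apply the result with $\e$ increased if necessary. The derivatives of $G$ then converge, by Lemma~\ref{lem:derivatives} and the Arzel\`a--Ascoli theorem.

Let $D\leqdef\mathrm{diag}(\sigma_1,\dots,\sigma_d)$, and standardize:
\[
\xi_i\leqdef D^{-1}(Y_i-\EE Y_i),\qquad W_I\leqdef\sum_{i\in I}\xi_i,\qquad Q\leqdef D^{-1}(A^+-\mu),\qquad g(x)\leqdef G(Dx).
\]
Let $Z_I$ be centered normal with the covariance of $W_I$, and put $W\leqdef W_{[N]}$. By (H1), $\sigma^2\leq B^2N$ and
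\begin{equation}\label{eq:moments}
\EE|\xi_{ij_1}\cdots\xi_{ij_n}|+|\kappa_n(\xi_i)_{j_1\dots j_n}|\leq C_n\,\sigma^{2-n}/N,\qquad n\geq2.
\end{equation}
In the standardized variables, $\cD_r$ is therefore a sum of operators $\langle T,\nabla^n\rangle$ with $n\leq3r$ and entries $T_J=\OO(\sigma^{-r})$. Lemma~\ref{lem:derivatives} gives the smoothness of $G$ and the bound $|\cD_rG(0)|\leq C\e\delta^r$ for $1\leq r<s$. Consequently, \eqref{eq:uniform} is trivial when its right-hand side is bounded below, and otherwise it is \eqref{eq:main} with $\e=1$.

From now on, $\delta$ is smaller than a suitable constant. We use two scales,
\begin{equation}
\gamma\leqdef L^{1/2}\delta^{-1/7}\quad\text{and}\quad\beta\leqdef L^{1/2}\delta^{-1/6},
\end{equation}
which satisfy
\begin{equation}\label{eq:scales}
\frac{\gamma}{\beta}=\delta^{1/42},\qquad\frac{\beta^3}{\sigma}=\delta^{1/2},\qquad\frac{\beta}{\sigma}=\frac{\delta^{5/6}}{L},\qquad\frac{\gamma}{\sigma}=\frac{\delta^{6/7}}{L}.
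\end{equation}
Let $\cJ\leqdef\{\pm1,\dots,\pm d\}$ and $x_{-j}\leqdef-x_j$, and write $Q=\{x:x_j\leq t_j\text{ for all }j\in\cJ\}$. The position of $x$ relative to $Q$ is described by
\begin{equation}\label{eq:position}
\begin{gathered}
M(x)\leqdef\max_{j\in\cJ}(x_j-t_j),\qquad\Lambda(x)\leqdef\sum_{j\in\cJ}e^{\gamma(x_j-t_j)},\qquad\rho\leqdef\frac{\Lambda}{1+\Lambda},\\
\omega_j(x)\leqdef\sum_{l=\pm j}\sech\big(\gamma(x_l-t_l)\big)\quad(j\in[d]),\qquad E_r\leqdef\sum_{T\subseteq[d],\,|T|=r}\ \prod_{j\in T}\omega_j.
\end{gathered}
\end{equation}
Here $\rho$ is a smooth version of the indicator of $Q^c$, and $E_r$ detects when $r$ coordinates are close to an endpoint.

Call a covariance matrix \emph{admissible} if its entries are within $\alpha/(28s)$ of those of $R$. We begin by choosing the summands to set aside.

\begin{lemma}\label{lem:split}
There is a partition $[N]=I_0\cup I_1\cup I_2$ such that $W_{I_0}$, $\gamma W_{I_1}$ and $\gamma W_{I_2}$ have admissible covariance matrices, and such that
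\[
\sum_{i\in I_1}\PP\big((Y_i-Y_i')_T=v\big)\geq\frac{\alpha\sigma^2}{2\gamma^2}
\]
for every pair $(T,v)$ as in {\rm(H3)}.
\end{lemma}

\begin{proof}
Put each index independently in $I_1$ or in $I_2$, with probability $\gamma^{-2}$ each. An entry of $R$ is a sum over $i$ of terms of size $\OO(\sigma^{-2})$ whose absolute values add up to at most $1$. By Bernstein's inequality, each of the $\OO(d^{s+1})$ requirements on $I_1$ and $I_2$ fails with probability at most $2e^{-c\sigma^2/\gamma^2}$. By \eqref{eq:scales}, some partition meets them all. The covariance of $W_{I_0}$ is then entrywise within $4\gamma^{-2}$ of $R$.
\end{proof}

The vector $Z_{[N]}$ has the law of $Z_{I_0}$ plus an independent symmetric vector, so $\PP(Z_{I_0}\notin Q)\leq2\e$. Lemma~\ref{lem:near}(b) gives
\begin{equation}\label{eq:rho}
\EE\rho(Z_I)\leq C\e\qquad\text{for }I=I_0\text{ and }I=[N].
\end{equation}

Next we expand expectations of smooth functions. In fixed dimension, such expansions are classical \citep{GH}. The use of smooth maxima and of $\ell^1$ norms of derivatives comes from \cite{CCK13}. Put
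\[
|f|_n(x)\leqdef\sum_{J\in[d]^n}\ \sup_{\|y\|_\infty\leq1/\beta}|\partial_Jf(x+y)|,
\]
and call $f$ \emph{regular} if $|f|_n\leq C_n\beta^n\rho$ for all $n\geq0$.

Suppose that $V$ is a finite sum of positive functions, each depending on at most $7s$ coordinates and having its partial derivatives of order $n$ bounded by $C_n\beta^n$ times itself. Then $V(x+y)\asymp V(x)$ for $\|y\|_\infty\leq1/\beta$, and $|V|_n\leq C_n\beta^nV$. The chain rule yields
\begin{equation}\label{eq:chain}
|\log V|_n\leq C_n\beta^n\quad(n\geq1),\qquad\Big|\frac{V}{1+V}\Big|_n\leq C_n\beta^n\frac{V}{1+V}\quad(n\geq0).
\end{equation}
This applies to $\Lambda$ and to $E_r$ for $r\leq\min(d,7s)$. In particular, $\rho$ is regular.

\begin{lemma}[Expansion for regular functions]\label{lem:smooth}
Let $\mathsf{e}(z)\leqdef\sum_{r<2s}z^r/r!$, $\cK_i\leqdef\sum_{n=3}^{2s+1}\langle\kappa_n(\xi_i),\nabla^n\rangle/n!$ and $\cK_I\leqdef\sum_{i\in I}\cK_i$. For $I=I_0$ or $I=[N]$, and for regular $f$,
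\[
\EE\rho(W_I)\leq C\e,\qquad\big|\EE f(W_I)-\EE[\mathsf{e}(\cK_I)f](Z_I)\big|\leq C\e\delta^s.
\]
\end{lemma}

\begin{proof}
Define the size of an operator $\sum_n\langle T_n,\nabla^n\rangle$ to be $\sum_n\beta^n\max_J|(T_n)_J|$. Size is submultiplicative. An operator of bounded order and size $\lambda$ maps a regular function to $\lambda$ times a regular function. By \eqref{eq:moments}, a nonempty product of operators $\langle\kappa_{n'}(\xi_i),\nabla^{n'}\rangle$, $n'\geq2$, of total order $n$ has size at most $C_nN^{-1}\sigma^2(\beta/\sigma)^n$. By \eqref{eq:scales}, this is $\OO(\delta^{1/2}/N)$ for $n\geq3$ and $\OO(\delta^s/N)$ for $n\geq2s+2$.

Let $\cP_if\leqdef\EE f(\cdot+\xi_i)$ and $\Delta_i\leqdef\frac12\langle\kappa_2(\xi_i),\nabla^2\rangle$, and let $\cQ_i\leqdef e^{\Delta_i}$ be the corresponding normal convolution. Since $|\Delta_i\rho|\leq C\rho$, we have $e^{\tau\Delta_i}\rho\asymp\rho$ for $0\leq\tau\leq1$.

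Because $\|\xi_i\|_\infty\leq2B/\sigma\leq1/\beta$, replacing $\cP_if$ by its Taylor expansion of order $2s+1$ causes an error $\OO(\delta^s\rho/N)$. So does replacing $\cQ_i$ by $\sum_{r\leq s}\Delta_i^r/r!$ in $\cQ_i\mathsf{e}(\cK_i)f$. By the definition of cumulants, the two resulting differential operators agree up to order $2s+1$. Hence
\begin{equation}\label{eq:one.step}
|\cP_if-\cQ_i\mathsf{e}(\cK_i)f|\leq C\delta^sN^{-1}\cQ_i\rho.
\end{equation}
Taking $f=\rho$ gives $\cP_i\rho\leq(1+C/N)\cQ_i\rho$. These convolutions are positive and commute. By \eqref{eq:rho}, the mean of $\rho$ is therefore at most $C\e$ at every sum obtained from $W_I$ by making some of its summands normal.

Let $\cK_{<i}$ be the sum of the $\cK_l$ with $l\in I$ and $l<i$. The operator $\mathsf{e}(\cK_i)\mathsf{e}(\cK_{<i})-\mathsf{e}(\cK_i+\cK_{<i})$ is a combination of monomials $\cK_i^a\cK_{<i}^b$ with $a\geq1$ and $a+b\geq2s$, so its size is $\OO(\delta^s/N)$. Applying \eqref{eq:one.step} to the regular function $\mathsf{e}(\cK_{<i})f$, we get
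\[
|\cP_i\mathsf{e}(\cK_{<i})f-\cQ_i\mathsf{e}(\cK_i+\cK_{<i})f|\leq C\delta^sN^{-1}\cQ_i\rho.
\]
Apply $\prod_{l\in I,\,l<i}\cQ_l\prod_{l\in I,\,l>i}\cP_l$, evaluate at $0$, and sum over $i\in I$. The differences telescope, which proves the lemma.
\end{proof}

\begin{lemma}[Few faces are within reach]\label{lem:few}
For $1\leq r\leq7s$,
\[
\EE\big[\min(1,E_r(W_{I_0}))\,;\,M(W_{I_0})\leq L^{-1/2}\big]\leq C\e\,\delta^{r/7}.
\]
\end{lemma}

\begin{proof}
We may assume that $r\leq d$. Let $H(x)\leqdef\Lambda(x)^{-1}\sum_{j\in\cJ}e^{2\gamma(x_j-t_j)}$, so that
\begin{equation}\label{eq:H}
e^{2\gamma M}/\Lambda\leq H\leq e^{\gamma M}.
\end{equation}
Choose a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$, and set
\[
f\leqdef\chi\big(\log H-\delta^{-1/7}\big)\frac{E_r}{1+E_r}.
\]
Then $2f\geq\min(1,E_r)$ on $\{M\leq L^{-1/2}\}$. By \eqref{eq:chain}, $|f|_n\leq C_n\beta^n\min(1,E_r)$. Since $E_r\leq(2\Lambda)^r$, the function $f$ is regular. It vanishes where $\log H\geq1+\delta^{-1/7}$, so Lemma~\ref{lem:smooth} gives
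\[
\EE f(W_{I_0})\leq C\,\EE\big[\min(1,E_r(Z_{I_0}))\,;\,\log H(Z_{I_0})\leq1+\delta^{-1/7}\big]+C\e\delta^s.
\]
By Lemma~\ref{lem:near}(a), the event $\{M\leq2L^{-1/2}\}$ contributes at most $C\e\delta^{r/7}$ to the last expectation. On the remaining event, \eqref{eq:H} implies $\Lambda e^{-\gamma M}\geq\exp(\delta^{-1/7}-1)$. By Lemma~\ref{lem:near}(c) and Markov's inequality, its probability is at most $C\e\delta^s$.
\end{proof}

We now construct a smooth substitute for the indicator of $Q$. Let $m\leqdef84s+1$. Let $\zeta$ have $d$ independent standard logistic coordinates, and let $U_1,U_2,\dots$ be uniform on $(-\frac12,\frac12)^d$, all independent. Define
\begin{equation}\label{eq:nu}
V^{k,l}\leqdef\frac{k\zeta}{\beta}+D^{-1}(U_1+\dots+U_{l-1}),\qquad\nu\leqdef\sum_{k,l=1}^m(-1)^{k+l}\binom mk\binom ml\mathrm{Law}(V^{k,l}),
\end{equation}
and $h(x)\leqdef\nu(Q-x)$. A mixed moment of $V^{k,l}$ of order less than $m$ is a polynomial of degree less than $m$ in each of $k$ and $l$. The weights in \eqref{eq:nu} evaluate this polynomial at $k=l=0$, which corresponds to no logistic noise and to the inverse of one uniform convolution. Thus, for every polynomial $P$ of degree less than $m$,
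\begin{equation}\label{eq:todd}
\int P\,\rd\nu=(\mathcal{T}P)(0),\qquad\mathcal{T}\leqdef\prod_{j=1}^d\frac{\partial_j/(2\sigma_j)}{\sinh(\partial_j/(2\sigma_j))}.
\end{equation}
In particular, $\nu$ has total mass $1$. Each $V=V^{k,l}$ has independent coordinates with $\EE e^{c\beta|V_j|}\leq C$. As $\gamma/\beta$ is small, a union bound gives
\begin{equation}\label{eq:exit}
\PP(x+\tau V\notin Q)\leq C\rho(x),\qquad0\leq\tau\leq1.
\end{equation}

\begin{lemma}\label{lem:h}
We have $\big|\EE h(W)-\sum_{r<s}\cD_rG(0)\big|\leq C\e\delta^s$.
\end{lemma}

\begin{proof}
We first check that $1-h$ is regular. Fix $k,l$ and the uniform variables, and let $v_j(x_j)$ be the conditional probability that $x_j+V_j$ falls outside the $j$-th side of $Q$. Every derivative of the logistic density is bounded by a multiple of the density. Hence $|v_j^{(n)}|\leq C_n\beta^nv_j$, and $v_j$ changes by a bounded factor over a distance $1/\beta$. With $v\leqdef\sum_jv_j\leq C\Lambda$, it follows that
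\[
\Big|\prod_j(1-v_j)\Big|_n\leq C_n\beta^n(v+v^n)e^{-cv}\leq C_n\beta^n\rho,\qquad n\geq1.
\]
Together with \eqref{eq:exit}, this proves regularity.

By Lemma~\ref{lem:smooth}, $\EE h(W)=\EE[\mathsf{e}(\cK_{[N]})h](Z_{[N]})+\OO(\e\delta^s)$. Write $\mathsf{e}(\cK_{[N]})=\sum_r\cE_r$, where a cumulant of order $n$ contributes $n-2$ to the index $r$, as in \eqref{eq:D}. The operator $\cE_r$ has order at most $3r$ and entries $\OO(\sigma^{-r})$. For $r\geq2s$, its size is $\OO(\delta^s)$, so it contributes $\OO(\e\delta^s)$ by \eqref{eq:rho}. For $r<2s$, its contribution equals $\int\cE_rg\,\rd\nu$. By \eqref{eq:rho} and \eqref{eq:exit},
\begin{equation}\label{eq:exit.g}
\EE[1-g(\tau V)]\leq C\e,\qquad0\leq\tau\leq1.
\end{equation}
Hence Lemma~\ref{lem:derivatives} shows that this contribution is $\OO(\e\delta^s)$ when $s\leq r<2s$.

Let $r<s$ and $n\leqdef6(s-r)$. Replace $\cE_rg$ by its Taylor polynomial of degree $n-1$ at $0$. By \eqref{eq:todd}, the integral of this polynomial is $\sum_{n'<n}\mathcal{T}_{n'}\cE_rg(0)$, where $\mathcal{T}_{n'}$ is the part of $\mathcal{T}$ of order $n'$. The terms with $n'+r\geq s$ are $\OO(\e\delta^s)$ by Lemma~\ref{lem:derivatives}. The other terms, summed over $r$, give $\sum_{r<s}\cD_rG(0)$.

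It remains to bound the Taylor remainder. For each $V=V^{k,l}$, it is at most
\begin{equation}\label{eq:remainder}
C\sigma^{-r}\sup_{0\leq\tau\leq1}\ \sum_{J\in[d]^n}\sum_{J'}\EE\big|V_{j_1}\cdots V_{j_n}\,\partial_J\partial_{J'}g(\tau V)\big|,
\end{equation}
where $J'$ has length at most $3r$. Let $V'$ be an independent copy of $V$. For a given $J$, replace the coordinates of $V$ not listed in $J$ by those of $V'$. The new vector has the law of $V$. It is independent of the event $\{\max_{j\in J}|V_j'|\leq C/\beta\}$, whose probability is at least $c$. On this event, it is within $(i+C)/\beta$ of $V'$ in the maximum norm whenever $i-1\leq\beta\max_{j\in J}|V_j|<i$. The expectation in \eqref{eq:remainder} is therefore at most
\[
C\beta^{-n}\sum_{i\geq1}i^ne^{-ci}\ \EE\sup_{\|y\|_\infty\leq(i+C)/\beta}|\partial_J\partial_{J'}g(\tau V'+y)|.
\]
Since $n+3r\leq6s$, we can sum over $J$ and $J'$ with Lemma~\ref{lem:derivatives} and \eqref{eq:exit.g}. This bounds \eqref{eq:remainder} by
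\[
C\e\,\delta^r(\sqrt L/\beta)^n\sum_{i\geq1}i^n\exp(-ci+Ci\delta^{1/6})\leq C\e\delta^s.\qedhere
\]
\end{proof}

The next lemma is the only place where the lattice structure is used. Put $w_j\leqdef\sigma_j/\gamma$ and $w\leqdef\sigma/\gamma\geq\delta^{-6/7}$.

\begin{lemma}[Bounded dimension]\label{lem:low}
Let $S\subseteq[d]$ with $1\leq|S|<7s$, let $X'\leqdef\sum_{i\in I_1\cup I_2}(Y_i)_S$, and let $\nu'$ be the image of $\nu$ under $y\mapsto(Dy)_S$. Let $A'\subseteq\R^S$ be a bounded lattice rectangle, and let $r_j$ be the distance from $\EE X_j'$ to the nearer endpoint of the $j$-th side of $A'^+$. Then
\[
\Big|\PP(X'\in A')-\int\PP(X'+y\in A'^+)\,\nu'(\rd y)\Big|\leq C\delta^{2s}+Cw^{-s}\sum_{T\subseteq S,\,|T|=s}\ \prod_{j\in T}e^{-r_j/w_j}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: characteristic functions.} Write $X'=X^1+X^2$, according to $I_1$ and $I_2$. The characteristic function $\varphi_\iota$ of $X^\iota$ satisfies $|\varphi_\iota|\leq e^{-\psi_\iota/2}$, where
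\[
\psi_\iota(\theta)\leqdef\sum_v\pi_\iota(v)(1-\cos\theta^\top v),\qquad\pi_\iota(v)\leqdef\sum_{i\in I_\iota}\PP\big((Y_i-Y_i')_S=v\big).
\]
Only vectors with $\|v\|_\infty\leq2B$ occur. By admissibility,
\begin{equation}\label{eq:variance}
\sum_v\pi_\iota(v)(\theta^\top v)^2\geq\alpha\sum_jw_j^2\theta_j^2.
\end{equation}
Hence $\psi_\iota(\theta)\geq c\sum_jw_j^2\theta_j^2$ for $\|\theta\|_\infty\leq c_0\leqdef1/(14sB)$.

We also have $\psi_\iota(\theta-\theta')\leq2\psi_\iota(\theta)+2\psi_\iota(\theta')$. If $\theta'$ minimizes $\psi_\iota$ on a cube of side $c_0$, then $\psi_\iota(\theta)\geq\psi_\iota(\theta-\theta')/4$ on that cube. Covering $[-\pi,\pi]^S$ by such cubes gives
\begin{equation}\label{eq:integral}
\int_{[-\pi,\pi]^S}|\varphi_\iota(\theta)|\,\rd\theta\leq C\prod_{j\in S}w_j^{-1}.
\end{equation}
The same holds for subsets $T$ of $S$, so the atoms of $X_T^\iota$ are at most $Cw^{-|T|}$. Since the summands are bounded and $\VV(X_j^\iota)\leq2w_j^2$, every fixed exponential moment of $|X_j^\iota-\EE X_j^\iota|/w_j$ is bounded. If $X_T'=z$, one of $X^1$ and $X^2$ accounts for at least half of the deviation in the norm $\sum_{j\in T}|\cdot|/w_j$. Applying the exponential moment to that one and the bound on atoms to the other, we find
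\begin{equation}\label{eq:local}
\PP(X_T'=z)\leq Cw^{-|T|}\exp\Big(-\sum_{j\in T}|z_j-\EE X_j'|/w_j\Big).
\end{equation}

\emph{Step 2: arithmetic.} Call $v$ heavy if $\pi_1(v)\geq c_1w^2$. There are boundedly many possible $v$. If $c_1$ is small enough, the heavy vectors therefore span $\R^S$ by \eqref{eq:variance}, and their projections generate $\Z^T$ for all $T\subseteq S$ with $1\leq|T|<s$ by Lemma~\ref{lem:split}. It follows that
\[
\Theta\leqdef\{\theta\in[-\pi,\pi]^S:\theta^\top v\in2\pi\Z\text{ for all heavy }v\}
\]
is finite, and that each nonzero element has at least $s$ nonzero coordinates.

The set of heavy vectors has boundedly many possible values. So there is a constant $c_2\in(0,c_0]$ smaller than the absolute value of every nonzero coordinate of every element of $\Theta$. For $1\leq|T|<s$, the compact set
\[
\Omega_T\leqdef\{\theta\in[-\pi,\pi]^S:|\theta_j|\geq c_2/2\text{ for }j\in T,\ |\theta_j|\leq c_2\text{ for }j\notin T\}
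\]
does not meet $\Theta$. By the same finiteness,
\begin{equation}\label{eq:gap}
|\varphi_1|\leq e^{-cw^2}\quad\text{on }\Omega_T.
\end{equation}

\emph{Step 3: splitting the frequencies.} Fix an even smooth function $\widehat k$ supported in $[-c_2,c_2]$ and equal to $1$ on $[-c_2/2,c_2/2]$. Let $\lambda$ be the Schwartz function with Fourier transform $\widehat k(\theta)(\theta/2)/\sin(\theta/2)$, and let $k(z)\leqdef\int_{z-1/2}^{z+1/2}\lambda$ for $z\in\Z$. The sequence $k$ decreases rapidly, and its Fourier series is $\widehat k$ on $[-\pi,\pi]$.

Let $f$ be the probability mass function of $X'$. Write $f=\sum_{T\subseteq S}f_T$, where $f_T$ is obtained by convolving $f$ with $\ind_{\{0\}}-k$ in the coordinates of $T$ and with $k$ in the others. We estimate $f_T(A')\leqdef\sum_{z\in A'}f_T(z)$ in three cases.

\emph{Case $|T|\geq s$.} Here $f_T(A')=\EE\prod_ju_j(X_j')$ for bounded functions $u_j$. For $j\in T$, the identity $\sum_zk(z)=1$ shows that $u_j(z)$ decays faster than any power of the distance from $z$ to the two endpoints. Keep $s$ of these factors and bound the others by a constant. The points at distance more than $w$ from the endpoints in one of the $s$ coordinates contribute $\OO(\delta^{2s})$. By \eqref{eq:local}, the other points contribute at most $Cw^{-s}\prod_je^{-r_j/w_j}$, the product being over those $s$ coordinates.

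For the other two cases, consider the box
\[
\mathcal{B}\leqdef\big\{z:|z_j-\EE X_j'|\leq(\beta/\gamma)^{1/(7s)}w_j\text{ for all }j\in S\big\}.
\]
Its volume and its number of lattice points are at most $C(\beta/\gamma)\prod_jw_j$. By Markov's inequality with a high enough moment, each of $f_T$, $f*\lambda^{\otimes S}$ and $f*\nu'$ has total variation $\OO(\delta^{2s})$ outside $\mathcal{B}$.

\emph{Case $1\leq|T|<s$.} The Fourier series of $f_T$ is supported in $\Omega_T$. Using \eqref{eq:gap} for $\varphi_1$ and \eqref{eq:integral} for $\varphi_2$, we get $\|f_T\|_\infty\leq Ce^{-cw^2}\prod_jw_j^{-1}$. Hence $\|f_T\|_1\leq C\delta^{2s}$.

\emph{Case $T=\emptyset$.} By the definition of $k$,
\[
f_\emptyset(A')=\int\PP(X'+y\in A'^+)\,\lambda^{\otimes S}(y)\,\rd y.
\]
It suffices to show that the density $f*\tau$, where $\tau\leqdef\lambda^{\otimes S}-\nu'$, has $L^1$ norm $\OO(\delta^{2s})$. By \eqref{eq:todd}, the moments of $\tau$ of order less than $m$ vanish. Therefore
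\[
|\widehat\tau(\theta)|\leq C\Big(\sum_j\sigma_j|\theta_j|/\beta\Big)^m=C(\gamma/\beta)^m\Big(\sum_jw_j|\theta_j|\Big)^m.
\]
For $\|\theta\|_\infty>c_0$, only $\nu'$ contributes to $\widehat\tau$. Since the logistic characteristic function is $\pi u/\sinh(\pi u)$, we then have $|\widehat\tau(\theta)|\leq Ce^{-\sigma\|\theta\|_1/\beta}$. Use the quadratic lower bound on $\psi_1$ for $\|\theta\|_\infty\leq c_0$, and \eqref{eq:integral} on each period elsewhere. This gives
\[
\|f*\tau\|_\infty\leq\int_{\R^S}|\varphi_1\widehat\tau|\leq C\big((\gamma/\beta)^m+e^{-c\sigma/\beta}\big)\prod_jw_j^{-1}.
\]
Integrating over $\mathcal{B}$ completes the proof, because $(\gamma/\beta)^{m-1}=\delta^{2s}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:h}, it is enough to compare $\PP(W\in Q)$ with $\EE h(W)$. Their difference is $\EE\Psi(W_{I_0})$, where $W'\leqdef W_{I_1\cup I_2}$ and
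\[
\Psi(x)\leqdef\PP(x+W'\in Q)-\int\PP(x+W'+y\in Q)\,\nu(\rd y).
\]
Note that $|\Psi|\leq C$. Whether $V=0$ or $V=V^{k,l}$, independent of $W'$, exponential moments give
\begin{equation}\label{eq:tails}
\PP(|W_j'+V_j|\geq u)\leq Ce^{-7s\gamma u},\qquad u\geq0.
\end{equation}
Since $\nu$ has mass $1$, we can express $\Psi$ through the complementary events. A union bound then shows that
\begin{equation}\label{eq:inside}
|\Psi|\leq C\Lambda^2.
\end{equation}

Fix a possible value $x$ of $W_{I_0}$. If $M(x)>L^{-1/2}$, then $\rho(x)\geq\frac12$, and \eqref{eq:tails} applied to a maximizing coordinate gives $|\Psi(x)|\leq C\delta^s\rho(x)$.

Otherwise, let $S$ consist of $\min(d,7s-1)$ coordinates with the largest values of $\omega_j(x)$. For each $j\notin S$, replace the condition that $x_j+W_j'+V_j$ lie in the $j$-th side of $Q$ by the deterministic condition that $x_j$ does. By \eqref{eq:tails}, this changes $\Psi(x)$ by at most
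\[
C\sum_{j\notin S}\omega_j(x)^{7s}\leq CE_{7s}(x).
\]
What remains is either zero or the difference in Lemma~\ref{lem:low}, for an integer translate $A'$ of the projection of $A$. For this translate, $e^{-r_j/w_j}\leq\min(1,\omega_j(x))$. As $|S|<7s$, we obtain, at the point $x$,
\[
|\Psi|\leq C\big(\delta^{2s}+\min(1,E_{7s})+w^{-s}\min(1,E_s)\big).
\]
In view of \eqref{eq:inside}, the term $\delta^{2s}$ can be replaced by $\min(\delta^{2s},\Lambda^2)\leq2\delta^s\rho$. Taking expectations with Lemmas~\ref{lem:smooth} and~\ref{lem:few}, we conclude that
\[
\EE|\Psi(W_{I_0})|\leq C\e\big(\delta^s+w^{-s}\delta^{s/7}\big)\leq C\e\delta^s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) Let the coordinates of $X$ be independent $\mathrm{Binomial}(N,\frac13)$ variables, and take $A=(-\infty,b]^d$ and $\e=1$. Put $t\leqdef(b+\frac12-N/3)/\sigma$. Given $\lambda>0$, choose $b$ so that $d(1-\Phi(t))\to\lambda$, where $\Phi$ is the standard normal distribution function. This is possible because $t^2\sim2\log d$ and $t/\sigma\to0$. The series \eqref{eq:D} factorizes over the coordinates:
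\[
\sum_rz^r\cD_rG(0)=\Big(1-\sum_r(z/\sigma)^r\tau_r(t)\Big)^d,\qquad\tau_r(t)\sim(1-\Phi(t))\frac{(t^3/18)^r}{r!}.
\]
Indeed, the highest derivative in each term comes from the $r$-th power of the third cumulant $\sigma^2/3$. Thus $\cD_sG(0)/(t^3/(18\sigma))^s$ tends to the coefficient of $z^s$ in $\exp(-\lambda e^z)$, which is nonzero for small $\lambda$. By \eqref{eq:uniform} with $s+1$, the error of the expansion with $s$ terms is $\cD_sG(0)+\OO(\delta^{s+1})$, which has exact order $\delta^s$.

(b) Let $d=s-1$, and let $Y_i$ be uniform on the points of $\{0,1,2,3\}^d$ with even coordinate sum. For $d\geq3$, one can use $\{0,1\}^d$ instead. Then (H1) and (H2) hold, and (H3) holds for proper subsets of $[d]$. A lattice point at bounded distance from $\mu$ with odd coordinate sum has probability zero, while the expansion gives it a mass of order $N^{-(s-1)/2}$.

(c) Let $X=(X_1,X_1+X_2)$, with independent $X_1\sim\mathrm{Binomial}(N,\frac12)$ and $X_2\sim\mathrm{Binomial}(N,\frac1N)$. Then (H1) and (H3) hold. For even $N$, the point $(N/2,N/2-5)$ has probability zero. On its unit square, the two-term Edgeworth density is asymptotic to
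\[
cN^{-1/2}e^{-u^2/2}\big(1+(u^3-3u)/6\big),\qquad u=x_2-x_1-1\in[-7,-5].
\]
This is negative, so the error has order $N^{-1/2}$.
\end{proof}

\appendix
\section{Technical lemmas}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

This appendix contains the Gaussian estimates used above. Fix $\e\in(0,1]$ and $L=\log(3d/\e)$. Here $Z$ denotes a centered normal vector with an admissible covariance matrix $\Gamma$. By (H2), the principal submatrices of $\Gamma$ of size at most $14s$ have eigenvalues at least $\alpha/2$. With the convention $Z_{-j}=-Z_j$, we also have $\Gamma_{jj}\leq2$ and $\Gamma_{jj}-\Gamma_{jl}\geq\alpha/2$ for distinct $j,l\in\cJ$. Write $Z_j=\langle\Xi,n_j\rangle$, with $\Xi$ standard normal.

Let $Q=\{x:x_j\leq t_j,\ j\in\cJ\}$ be any bounded rectangle with nonempty interior, and put
\[
\bar\e\leqdef\e+\PP(Z\notin Q).
\]
A \emph{signed set} is a subset $S\subseteq\cJ$ containing no pair $\{j,-j\}$. If $\phi_S$ is the density of $Z_S$, the weight of the corresponding face is
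\[
F_S(t)\leqdef\phi_S(t_S)\,\PP\big(Z_l\leq t_l\text{ for all }l\notin S\cup(-S)\ \big|\ Z_S=t_S\big).
\]
The first lemma adapts the argument of \cite{Nazarov} for the Gaussian perimeter of a convex set. It treats faces of higher codimension, and it lets each face move separately.

\begin{lemma}[Faces]\label{lem:faces}
For $1\leq r\leq7s$, $0\leq n\leq7s$ and $u\geq0$,
\[
\sum_{S\text{ signed},\,|S|=r}\ \sup_{\|t'-t\|_\infty\leq u}(1+\|t_S'\|_\infty)^nF_S(t')\leq C\bar\e\,L^{(r+n)/2}e^{Cu\sqrt L}.
\]
\end{lemma}

\begin{proof}
There are at most $(2d)^r\leq\e e^{rL}$ terms, each bounded by $C$. This proves the claim for $u\geq\sqrt L$. By monotonicity, we may thus assume $L^{-1/2}\leq u\leq L^{1/2}$.

For each $S$, choose any $t^S$ with $\|t^S-t\|_\infty\leq u$. If $C_1$ is large enough, the sets with $\|t_S^S\|_\infty>C_1\sqrt L$ contribute at most $C\e$, by the decay of $\phi_S$. For the other sets, let
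\[
K_S\leqdef\big\{x:\langle x,n_j\rangle=t_j^S\text{ for }j\in S,\ \langle x,n_l\rangle\leq t_l^S\text{ for }l\notin S\cup(-S)\big\}.
\]
Since $t_j+t_{-j}\geq0$, every $x\in K_S$ satisfies
\begin{equation}\label{eq:face}
\langle x,n_l\rangle\leq t_l+u\quad(l\in\cJ),\qquad\langle x,n_j\rangle\geq t_j-u\quad(j\in S).
\end{equation}
Put $\ell\leqdef17ru/\alpha$. Let $P_S$ be the set of points $x+v$, where $x\in K_S$ and $v=\sum_{j\in S}\lambda_jn_j$ with $\lambda_j\in[\ell,2\ell]$.

The sets $P_S$ are disjoint. Indeed, if $x+v=x'+v'$ for $S\neq S'$, then \eqref{eq:face} gives
\[
\|v-v'\|_2^2=\langle x'-x,v\rangle+\langle x-x',v'\rangle\leq8ru\ell.
\]
But $v-v'$ is a combination of at most $14s$ of the vectors $n_1,\dots,n_d$, with some coefficient of absolute value at least $\ell$. Hence $\|v-v'\|_2^2\geq\alpha\ell^2/2>8ru\ell$, a contradiction.

Also, $\Xi\in P_S$ implies $Z\notin Q$, because
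\[
\sum_{j\in S}\lambda_j(\langle x+v,n_j\rangle-t_j)\geq\|v\|_2^2-2ru\ell>0.
\]
Thus $\sum_S\PP(\Xi\in P_S)\leq\bar\e$. The component of $\Xi$ orthogonal to the $n_j$, $j\in S$, is independent of $Z_S$. Writing $\Gamma_S$ for the covariance of $Z_S$, we obtain
\[
\PP(\Xi\in P_S)=F_S(t^S)\det(\Gamma_S)\int_{[\ell,2\ell]^S}e^{-\lambda^\top t_S^S-\lambda^\top\Gamma_S\lambda/2}\,\rd\lambda\geq cF_S(t^S)L^{-r/2}e^{-Cu\sqrt L}.
\]
Summing over $S$ proves the lemma.
\end{proof}

For nondegenerate covariance matrices, estimates of the following type are found in \cite{AHT} and \cite{FK}.

\begin{lemma}[Derivatives]\label{lem:derivatives}
Let $\Gamma=R$ and $g(x)\leqdef\PP(Z+x\in Q)$, where $Q$ may now be unbounded. Then $g\in C^{7s-1}$ and, for $1\leq n<7s$, $u\geq0$ and $x\in\R^d$,
\[
\sum_{J\in[d]^n}\ \sup_{\|y\|_\infty\leq u}|\partial_Jg(x+y)|\leq C\big(\e+1-g(x)\big)L^{n/2}e^{Cu\sqrt L}.
\]
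\end{lemma}

\begin{proof}
First let $Q$ be bounded and let $\Gamma$ be admissible and invertible. We have $g(x)=F_\emptyset((t_j-x_j)_{j\in\cJ})$. The function $F_S$ does not depend on $t_l$ for $l\in-S$, and $\partial F_S/\partial t_l=F_{S\cup\{l\}}$ for $l\notin S\cup(-S)$. For $j\in S$, regression on $Z_S$ gives
\[
\frac{\partial F_S}{\partial t_j}=-(\Gamma_S^{-1}t_S)_jF_S-\sum_{l\notin S\cup(-S)}\big(\Gamma_S^{-1}\EE[Z_SZ_l]\big)_jF_{S\cup\{l\}}.
\]
By induction on $n\leq7s$, a derivative of $F_\emptyset$ of order $n$ has the form $\sum_Sq_S(t_S)F_S(t)$. Here $S$ ranges over signed sets of size at most $n$ that contain the indices of differentiation, and $q_S$ is a polynomial of degree at most $n-|S|$ with coefficients bounded by $C$. A given $S$ occurs for at most $n^n$ choices of indices. Lemma~\ref{lem:faces}, applied to $Q-x$, gives the bound for all $n\leq7s$.

In general, approximate $Q$ by bounded rectangles and $R$ by $R+\eta I$, $\eta\downarrow0$. The bounds are uniform, so the derivatives of order less than $7s$ converge locally uniformly, by the Arzel\`a--Ascoli theorem.
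\end{proof}

\begin{lemma}[Coordinates near the boundary]\label{lem:near}
Use the notation \eqref{eq:position}, with $\gamma\geq C\sqrt L$ for a large enough constant $C$. Then
\begin{enumerate}
\item[(a)] $\EE[E_r(Z)\,;\,M(Z)\leq2L^{-1/2}]\leq C\bar\e\,(\sqrt L/\gamma)^r$ for $1\leq r\leq7s$;
\item[(b)] $\EE\rho(Z)\leq C\bar\e$;
\item[(c)] $\EE[\Lambda(Z)e^{-\gamma M(Z)}\,;\,M(Z)>0]\leq C\bar\e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Expand $E_r$ as a sum over signed sets $S$, and condition on $Z_S-t_S=y$. By Lemma~\ref{lem:faces} with $u=\max(\|y\|_\infty,2L^{-1/2})$, the expectation in (a) is at most
\[
C\bar\e L^{r/2}\int_{\R^r}e^{C\sqrt L\|y\|_\infty}\prod_{i=1}^r\sech(\gamma y_i)\,\rd y\leq C\bar\e\,(\sqrt L/\gamma)^r.
\]
Part (b) follows, since $\rho\leq E_1$ on $Q$ and $\rho\leq1$ everywhere.

For (c), we claim that, for $u>0$,
\begin{equation}\label{eq:count}
\sum_{j\in\cJ}\PP\big(M(Z)>0,\ Z_j-t_j\geq M(Z)-u\big)\leq C\bar\e\,e^{Cu\sqrt L}.
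\end{equation}
This is clear for $u\geq\sqrt L$, because $2d\leq\e e^L$. For smaller $u$, discard $\{Z_j>2\sqrt L\}$ from the $j$-th event, at a total cost of at most $2de^{-L}\leq\e$. Translate what remains by $\Xi\mapsto\Xi+(3u/\alpha)n_j$. The normal density decreases by a factor of at most $e^{Cu\sqrt L}$. After the translation, $j$ is the unique maximizer in $M(Z)$, and $Z\notin Q$. The translated events are therefore disjoint and have total probability at most $\bar\e$, which proves \eqref{eq:count}. Integrating \eqref{eq:count} against $\gamma e^{-\gamma u}\rd u$ gives (c).
\end{proof}

\end{document}
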